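\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib,algorithm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\G}{\mathcal{G}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\dist}{\operatorname{dist}}

\title{\bf The cost of effect decomposition in nonparametric heterogeneous causal mediation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The conditional natural direct and indirect effects add up to the conditional total effect, but learners tuned separately to the three effects need not. We ask whether the estimates can always be made to add up while each keeps the accuracy it had alone. In general they cannot. When the treatment and mediator laws are known, we determine up to constants the factor by which the error bounds must grow, for arbitrary bounded convex symmetric classes, arbitrary loss norms, and any system of linear identities among effects. The factor is a modulus of continuity at scale $n^{-1/2}$. Two sharp thresholds follow for adaptation to unknown smoothness under $L^p$ loss, $2\le p\le\infty$, with $d$ covariates. If mediator overlap vanishes to order $\beta$, the three minimax exponents are compatible with the decomposition exactly when $\beta\le 2d/p$. In a trial with strict overlap and nuisance errors $n^{-\vartheta/4}$, the rates of separate orthogonal learners are compatible with it exactly when $p=2$ or $\vartheta\ge1$. Beyond either threshold the loss is a power of $n$. For weighted squared error, a simple sequential procedure enforces the decomposition at an additive cost of order $1/n$ plus the squared nuisance remainder of the effect concerned.
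\end{abstract}

\noindent{\it Keywords:} Adaptive estimation, causal mediation, effect decomposition, modulus of continuity, orthogonal learning, weak overlap

\section{Introduction}

\subsection{Background and related literature}

A heterogeneous mediation analysis reports three functions of the baseline covariates: the conditional total effect (CTE), the conditional natural direct effect (CNDE), and the conditional natural indirect effect (CNIE). The identity $\text{CTE}=\text{CNDE}+\text{CNIE}$ is what allows the last two to be read as shares of the first. Identification is given by \citet{imai}, and efficiency theory for the population averages by \citet{tts}. For a single conditional effect, the best learner exploits the smoothness of that effect, which may greatly exceed the smoothness of the underlying regressions \citep{kennedy,kbrw,houli,liu}.

\citet{tong} developed weighted orthogonal learners for the CNIE and CNDE, with $L^2$ and uniform error bounds and with particular attention to unstable mediator density ratios. They observed that separately tuned learners need not satisfy the decomposition. They suggested obtaining one effect from the other two, and left joint learning under the constraint open. Subtraction, however, bounds the error of the derived effect only by the sum of the other two errors. This raises a prior question: does there exist any learner that satisfies the decomposition and is as accurate, for each effect, as a learner devoted to that effect? We call a learner \emph{coherent} if it satisfies the decomposition.

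The term comes from forecast reconciliation. There, projection onto the constraint reduces a weighted sum of squared errors \citep{vanerven}, and a generalized least squares projection minimizes variance among unbiased linear adjustments \citep{mint}. In online prediction, \citet{chernov} compete with several experts at once, each judged by its own mixable loss. These results concern losses that can be evaluated on new data, which fails for the uniform norm and can fail for integrated squared error under weak overlap. \citet{bickel} and \citet{clz} study whether one estimator can be optimal both for a function and for its functionals. Moduli of continuity govern the estimation of a scalar linear functional \citep{donoho,cailow}, and we show that they also govern coherence for function-valued estimates. We know of no earlier lower bound on the cost of the mediation decomposition.

\subsection{Our contributions}

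There are three main results. First, we find the cost of coherence up to constants (Theorems \ref{thm:lower} and \ref{thm:upper}). The obstruction is easy to describe. Suppose that the CTE has a clearly visible bump in a subpopulation with poor mediator overlap. A learner devoted to the CNDE can extrapolate smoothly across that subpopulation, and so can a learner devoted to the CNIE. Each is accurate whenever its own target is smooth. A coherent learner must either assign the bump to a pathway, without knowing which one, or erase it from the CTE. We show that there is no other obstruction, by a procedure that reconciles arbitrary initial learners.

Second, we characterize all rates that a coherent learner can attain over a range of smoothness classes under weak mediator overlap (Theorem \ref{thm:overlap}). We also show that slowly converging nuisance estimators create the same conflict under strict overlap (Theorem \ref{thm:nuisance}). Both results give sharp thresholds. Third, for the weighted squared errors of \citet{tong}, we give an explicit reconciliation that preserves each risk with leading constant one, even when the effects use different weights (Theorem \ref{thm:online}).

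Section \ref{sec:setup} fixes the setting. Section \ref{sec:cost} gives the general theory, Section \ref{sec:smooth} the two thresholds, and Section \ref{sec:weighted} the weighted procedure. Section \ref{sec:end} discusses limitations. All proofs are in the Supplementary Material.

\section{Notation, assumptions, and identification}\label{sec:setup}

We observe i.i.d.\ copies of $(X,A,M,Y)$, with covariates $X$, binary treatment $A$, mediator $M$, and outcome $|Y|\le1$. Write $\pi(x)=\Pr(A=1\mid X=x)$, $f(m|a,x)$ for the mediator density, $r(m,x)=f(m|0,x)/f(m|1,x)$, and $\mu_a(m,x)=\E(Y\mid A=a,M=m,X=x)$. Under sequential ignorability and positivity, $\E\{Y(a,M(a'))\mid X=x\}$ equals $\theta_{aa'}(x)=\int\mu_a(m,x)f(m|a',x)\,dm$. The CTE, CNDE, and CNIE are
\[
g_T=\theta_{11}-\theta_{00},\qquad g_D=\theta_{10}-\theta_{00},\qquad g_I=\theta_{11}-\theta_{10}.
\]

Finer decompositions \citep{vanderweele} need no extra work, so we consider $J$ effects of the form $g_j(x)=\E(\alpha_jY\mid X=x)$. Here $\alpha=(\alpha_1,\ldots,\alpha_J)$ is a function of $(X,A,M)$ with values in a fixed subspace $\Lambda\subseteq\mathbb{R}^J$, which encodes the identities. A vector of functions is \emph{coherent} if it takes values in $\Lambda$. The information about effect $j$ at $x$ is
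\[
\iota_j(x)=1/\E(\alpha_j^2\mid X=x)\in(0,\infty).
\]

\begin{assumption}\label{as:rep}
For a constant $C_0\ge2$: (a) $\E(|\alpha_j|\mid X)\le C_0$ and $\iota_j|\alpha_j|\le C_0$ for all $j$; (b) every bounded coherent $c$ is the effect vector of some regression function $\mu$ with $|\mu|\le C_0\max_j\sup_x|c_j(x)|$.
\end{assumption}

\begin{example}[\emph{Two-way decomposition}]\label{ex:three}
Here $\Lambda=\{c:c_T=c_D+c_I\}$, $\alpha_T=A/\pi-(1-A)/(1-\pi)$, $\alpha_I=A(1-r)/\pi$, and $\alpha_D=\alpha_T-\alpha_I$. With $\chi^2(x)=\E\{(r-1)^2\mid A=1,X=x\}>0$,
\[
\iota_T=\pi(1-\pi),\qquad \iota_I=\pi/\chi^2,\qquad 1/\iota_D=1/\iota_T+1/\iota_I .
\]
Assumption \ref{as:rep} holds if $|r-1|\le C\chi^2$. For part (b), take $\mu_0=0$ and $\mu_1=c_T-c_I(r-1)/\chi^2$. Poor mediator overlap makes $\chi^2$ large, which reduces the information about both pathways but not about the total.
\end{example}

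A \emph{pseudo-outcome} is an observable vector $Z\in\Lambda$, and its bias is $B_j=\E(Z_j\mid X)-g_j$. If $\pi$ and $f$ are known, $Z=\alpha Y$ is unbiased. Otherwise one can use the orthogonal pseudo-outcomes $(Z_T,Z_D,Z_I)=(\phi_{11}-\phi_{00},\phi_{10}-\phi_{00},\phi_{11}-\phi_{10})$ of \citet{tts} and \citet{tong}, where
\begin{equation}\label{eq:phi}
\phi_{10}=\frac{A\widehat r}{\widehat\pi}(Y-\widehat\mu_1)+\frac{1-A}{1-\widehat\pi}(\widehat\mu_1-\widehat\theta_{10})+\widehat\theta_{10},\qquad
\phi_{aa}=\frac{\mathbb{I}(A=a)(Y-\widehat\theta_{aa})}{\widehat\pi^a(1-\widehat\pi)^{1-a}}+\widehat\theta_{aa}.
\end{equation}
These lie in $\Lambda$ whatever the nuisance estimates are.

\subsection{Some technical notation}

We write $[L]=\{1,\ldots,L\}$, $P_X$ for the covariate law, and $\Pn$ for the empirical measure. The symbols $\lesssim$ and $\asymp$ hide constants free of $n$. The model $\mathcal{P}$ consists of all laws with $|Y|\le1$ and a given, known law of $(X,A,M)$. Learners return bounded functions, and selections made in algorithms are taken to be measurable.

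For a probability measure $\nu$ on the covariate space, put $\langle b,b'\rangle_\nu=\sum_j\int b_jb_j'\iota_j\,d\nu$. Let $\dist_\nu(b)$ be the distance, in this inner product, from $b$ to the coherent functions. In Example \ref{ex:three},
\begin{equation}\label{eq:dist}
\dist_\nu(b)^2=\int\frac{(b_T-b_D-b_I)^2}{1/\iota_T+1/\iota_D+1/\iota_I}\,d\nu .
\end{equation}

\section{The cost of coherence}\label{sec:cost}

\subsection{A lower bound}

Effect $j$ is judged in its own seminorm $\|\cdot\|_j$. We describe the desired accuracy by a \emph{list} of pairs $(\G_{jk},\epsilon_{jk})$, $k\in[L]$. Each $\G_{jk}$ is a nonempty convex symmetric class of functions bounded by $C_0$, and $0<\epsilon_{j1}\le\cdots\le\epsilon_{jL}$. The last pair demands nothing: $\G_{jL}$ contains all functions bounded by $C_0$, and $\epsilon_{jL}=\infty$. A learner $\widehat g$ \emph{meets the lists with factor $t$ at level $\gamma$} if
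\[
P(\|\widehat g_j-g_j\|_j>t\epsilon_{jk})\le\gamma\quad\text{for all $j,k$ and all $P\in\mathcal{P}$ with $g_j\in\G_{jk}$}.
\]
As is usual for orthogonal learners, the guarantee for one effect assumes nothing about the others. Define the \emph{coherence modulus}
\[
\Omega_\nu(\delta)=\max_{k\in[L]^J}\ \sup\left\{\inf_{c\text{ coherent}}\ \max_j\frac{\|b_j-c_j\|_j}{\epsilon_{jk_j}}\ :\ b_j\in\G_{jk_j}\text{ for all }j,\ \dist_\nu(b)\le\delta\right\},
\]
and write $\Omega=\Omega_{P_X}$. It measures, in units of the permitted errors, how incoherent a vector can be when the data cannot detect its incoherence. Rescaling $b$ shows that $\Omega_\nu(t\delta)\le t\,\Omega_\nu(\delta)$ for $t\ge1$.

\begin{theorem}\label{thm:lower}
Under Assumption \ref{as:rep}, if a coherent learner based on $n$ observations meets the lists with factor $t$ at level $\gamma\le1/(3J)$, then $t\ge c\,\Omega(n^{-1/2})$. The constant $c>0$ depends only on $\Lambda$ and $C_0$.
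\end{theorem}

\subsection{A matching reconciliation procedure}

Let $\widehat g_1,\ldots,\widehat g_J$ be any initial estimates. They and the nuisance estimates are computed on a training sample, on which we condition. Each entry of a list gives a convex set
\[
\C_{jk}=\{b\in\G_{jk}:\|b-\widehat g_j\|_j\le\epsilon_{jk}\},
\]
and the corresponding \emph{claim} is that $g_j\in\C_{jk}$. Algorithm \ref{alg:exclude} starts from the strongest claim for each effect. If the current claims are nearly compatible with coherence, it stops. Otherwise one separating direction refutes at least one of them. This uses the principle that convex hypotheses can be separated by linear tests \citep[see][]{gjn}, and it is why the complexity of the classes does not enter.

\begin{algorithm}[htbp]
\caption{Reconciliation by excluding claims}\label{alg:exclude}
\textbf{Input:} the sets $\C_{jk}$, a validation sample $(X_i,Z_i)_{i\in[n]}$, a tolerance $\delta>0$, and $\nu\in\{P_X,\Pn\}$. Start from $k=(1,\ldots,1)$ and repeat the following. Return $0$ if some $k_j$ exceeds $L$.
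\begin{enumerate}
\item If some $\C_{jk_j}$ is empty, increase that $k_j$ by one.
\item Otherwise, if some $b\in\prod_j\C_{jk_j}$ has $\dist_\nu(b)\le\delta$, return a coherent $\widetilde g$ that minimizes $\max_j\|b_j-\widetilde g_j\|_j/\epsilon_{jk_j}$ to within $1$.
\item Otherwise, take a unit vector $\psi$, orthogonal to all coherent functions, with $\langle\psi,b\rangle_\nu\ge\delta$ on $\prod_j\C_{jk_j}$. Increase $k_j$ by one for a $j$ that maximizes
\[
G_j=\inf_{b_j\in\C_{jk_j}}\int\psi_jb_j\iota_j\,d\nu-\Pn(\psi_j\iota_jZ_j).
\]
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $|g_j|\le C_0$, and let $\iota_1,\ldots,\iota_J$ be any known, bounded, positive functions with $\iota_j\E(Z_j^2\mid X)\le\sigma^2$. For $\eta\ge0$, run Algorithm \ref{alg:exclude} with $\delta=J[\eta+\sigma\{L^J/(\gamma n)\}^{1/2}]$. Its output is coherent. With probability at least $1-\gamma-\Pr(\max_j\int B_j^2\iota_j\,d\nu>\eta^2)$,
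\[
\|\widetilde g_j-g_j\|_j\le\{3+\Omega_\nu(\delta)\}\,\epsilon_{jk}\quad\text{for every $(j,k)$ such that $g_j\in\C_{jk}$}.
\]
\end{theorem}

The two theorems together determine the cost of the decomposition.

\begin{coro}\label{cor:price}
Let Assumption \ref{as:rep} hold, and suppose that separate learners based on $n$ observations meet the lists with factor $1$ at level $\gamma\le1/(6J)$. Let $t^\ast$ be the infimum of the factors $t\ge1$ with which a coherent learner based on $2n$ observations meets them at level $2\gamma$.
\begin{enumerate}
\item[(i)] We have $t^\ast\asymp1+\Omega(n^{-1/2})$, with constants depending only on $\Lambda$, $C_0$, $L$, and $\gamma$.
\item[(ii)] If $\iota_1\asymp\cdots\asymp\iota_J$, all effects use the same seminorm, and the classes $\G_{jk}$ are totally ordered by inclusion, then $t^\ast\lesssim1$.
\end{enumerate}
\end{coro}

Three comments may help in reading this result. First, no logarithmic factor is lost when $L$ is fixed. Second, in Example \ref{ex:three} the information condition of part (ii) holds when $\chi^2$ is bounded and $\pi$ is bounded away from one. Propensity scores near zero therefore do not make coherence costly, in any norm. Third, nuisance estimation enters Theorem \ref{thm:upper} through $\eta$, which is a second-order remainder for the pseudo-outcomes \eqref{eq:phi}.

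\section{Adaptation to unknown smoothness}\label{sec:smooth}

Let $X$ have a density on $(0,1]^d$ that is bounded above and away from zero. Judge every effect in the $L^p$ norm $\|\cdot\|_p$, where $2\le p\le\infty$. Fix $0<s_0<S$. For $s\in[s_0,S]$, let $\Hs_s$ contain the functions bounded by one that, on every dyadic cube of side $h$, lie uniformly within $h^s$ of a polynomial of degree at most $S$. These classes are nested, and $\Hs_s$ contains a fixed multiple of the usual H\"older ball. Our lower bounds use only functions in that ball, so the results hold for either definition.

A \emph{profile} is a triple $\rho=(\rho_T,\rho_D,\rho_I)$ of nondecreasing maps from $[s_0,S]$ to $[0,1/2]$. A learner \emph{attains} $\rho$ if, for some $C$,
\[
\max_j\ \sup_{s\in[s_0,S]}\ \sup_{P:\,g_j\in\Hs_s}P\left\{\|\widehat g_j-g_j\|_p>n^{-\rho_j(s)}\log^Cn\right\}\longrightarrow0 .
\]

\subsection{Weak mediator overlap}

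For $q\in[d]$, let $\ell(x)=\max(x_1,\ldots,x_q)$, the distance to a face of codimension $q$.

\begin{assumption}\label{as:overlap}
In Example \ref{ex:three}, $\pi$ is bounded away from zero and one, $|r-1|\lesssim\chi^2$, and $\chi^2\asymp\ell^{-\beta}$ for some $\beta\ge0$.
\end{assumption}

An example is a trial with a binary mediator, $f(1|0,x)=1/2$, and $f(1|1,x)=\ell(x)^\beta/4$. Treatment then nearly eliminates one mediator state close to the face. Define
\begin{gather*}
a_T(s)=\frac{s}{2s+d},\qquad a_D(s)=a_I(s)=\min\left\{\frac{s}{2s+d},\frac{s+q/p}{2s+d+\beta}\right\},\\
\kappa(s)=\min\left\{\frac{s+d/p}{2s+d+\beta},\frac{s+q/p}{2s+q+\beta}\right\}.
\end{gather*}

\begin{theorem}\label{thm:overlap}
Under Assumption \ref{as:overlap}, the following hold in the model $\mathcal{P}$.
\begin{enumerate}
\item[(i)] Separate learners can attain $\rho$ if and only if $\rho_j\le a_j$ for all $j$.
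\item[(ii)] A coherent learner can attain $\rho$ if and only if $\rho_j\le a_j$ for all $j$ and
\begin{equation}\label{eq:frontier}
\min\{\rho_T(s),\rho_D(S),\rho_I(S)\}\le\kappa(s)\quad\text{for all }s\in[s_0,S].
\end{equation}
\item[(iii)] The minimax profile $(a_T,a_D,a_I)$ can be attained coherently on every interval $[s_0,S]$ if and only if $\beta\le2d/p$.
\end{enumerate}
The learners in (i) and (ii) do not use the covariate density.
\end{theorem}

Part (i) serves as a benchmark. Such rates are familiar from regression with a degenerate design \citep{gaiffas,aps}. Parts (ii) and (iii) have several consequences.

First, the best coherent profiles are indexed by a number $\tau$ and the choice of one pathway. That pathway has its exponent capped at $\tau$, and the CTE has its exponent capped at $\kappa(s)$ wherever $\kappa(s)<\tau$. Thus poor mediator overlap can slow the estimation of the total effect in a randomized trial, solely because the estimates must add up.

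Second, in the uniform norm every $\beta>0$ causes a polynomial loss. For $d=1$ and $\beta=2$, separate learners estimate a Lipschitz CTE at rate $n^{-1/3}$ and a twice differentiable pathway effect at rate $n^{-2/7}$, up to logarithms. For a coherent learner, one of these three rates is no faster than $n^{-1/5}$.

Third, for integrated squared error the threshold is $\beta=d$, whatever the codimension. If $q=1$ and $1<\beta\le d$, the density ratio has infinite variance and $a_I(s)<a_T(s)$ for large $s$, yet coherence costs nothing in the exponents. The reason is that evidence about which pathway is rough can be pooled along the whole face.

\subsection{Estimated nuisance functions}

Now consider strict overlap with unknown mediator laws. Let $\pi=1/2$ be known, let $M$ be binary, and fix pilot functions $\widehat f\in[1/8,7/8]$ and $|\widehat\mu_a|\le1$. Following the structure-agnostic formulation of \citet{bkw}, the model at sample size $n$ contains all laws with $f\in[1/8,7/8]$ and
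\[
\max_{a,m}\ \|f(m|a,\cdot)-\widehat f(m|a,\cdot)\|_4\le n^{-\vartheta/4},\qquad \max_{a,m}\ \|\mu_a(m,\cdot)-\widehat\mu_a(m,\cdot)\|_4\le n^{-\vartheta/4},
\]
where $\vartheta>0$ is given. Put $\kappa_0(s)=(s+d/p)/(2s+d)$.

\begin{theorem}\label{thm:nuisance}
In this model, separate learners based on \eqref{eq:phi} attain
\[
\rho_T(s)=\frac{s}{2s+d},\qquad\rho_D(s)=\rho_I(s)=\min\left\{\frac{s}{2s+d},\ \vartheta\kappa_0(s)\right\}.
\]
This profile can be attained coherently, for all pilots and all intervals $[s_0,S]$, if and only if $p=2$ or $\vartheta\ge1$.
\end{theorem}

The familiar $n^{-1/4}$ nuisance rate is therefore the exact threshold for coherence under every $L^p$ loss with $p>2$.

\section{Reconciling weighted orthogonal learners}\label{sec:weighted}

Algorithm \ref{alg:exclude} needs the lists as input. For weighted squared error they can be dispensed with, provided the weights are small where the pseudo-outcomes are noisy. Let $\|b\|_w^2=\int b^2w\,dP_X$, and give effect $j$ a known weight $0<w_j\le1$. For $\lambda\in(0,\infty)^J$, define
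\[
g^\lambda(x)=\arg\min_{c\in\Lambda}\sum_j\lambda_jw_j(x)\{c_j-\widehat g_j(x)\}^2,\qquad u^\lambda=\widehat g-g^\lambda .
\]
Let $U$ bound $|u_j^\lambda(x)|$ for all $j,\lambda,x$. A finite $U$ exists by Lemma \ref{lem:stewart}, and in Example \ref{ex:three} one may take $U=\sup|\widehat g_T-\widehat g_D-\widehat g_I|$. Algorithm \ref{alg:online} raises $\lambda_j$ when the adjustment appears to harm effect $j$. Its analysis adapts the supermartingale argument of \citet{chernov} to biased pseudo-outcomes with only two moments.

\begin{algorithm}[htbp]
\caption{Sequential reconciliation with step size $\zeta$}\label{alg:online}
\begin{enumerate}
\item Set $\lambda^1=(1,\ldots,1)$.
\item For $i=1,\ldots,n$, put $u=u^{\lambda^i}$ and evaluate $y_j=\zeta w_ju_j(Z_j-\widehat g_j+7u_j/8)$ at the $i$th validation observation. Set $\lambda_j^{i+1}=\lambda_j^i(1+y_j+y_j^2)$.
\item Return $\widetilde g=n^{-1}\sum_{i=1}^ng^{\lambda^i}$.
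\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:online}
Suppose that $w_j\E\{(Z_j-\widehat g_j)^2\mid X\}\le\sigma^2$ for all $j$, and let $\zeta=1/\{16(\sigma^2+U^2)\}$. The output of Algorithm \ref{alg:online} is coherent and, conditionally on the training sample,
\[
\E\|\widetilde g_j-g_j\|_{w_j}^2\le\|\widehat g_j-g_j\|_{w_j}^2+\frac{32(\sigma^2+U^2)\log J}{n}+2\|B_j\|_{w_j}^2\quad\text{for every }j.
\]
\end{theorem}

Each bound involves only the bias of its own pseudo-outcome. In a trial $B_T=0$, so misspecified mediator models add no bias term for the CTE. Under strict overlap, any combination of the unit, treated, and overlap weights of \citet{tong} is allowed. Under Assumption \ref{as:overlap}, with $Z=\alpha Y$, one may take $w_T=1$ and $w_D=w_I=\ell^\beta$ for any $\beta$. The conflict in Theorem \ref{thm:overlap} thus disappears if the pathways are judged by squared error in the population with mediator overlap.

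\section{Concluding remarks}\label{sec:end}

Whether joint learning can match separate learning depends on the loss, the mediator overlap, and the nuisance rates. Our results have some limitations. Theorems \ref{thm:overlap} and \ref{thm:nuisance} determine exponents and leave logarithmic factors open. The lower bound uses Assumption \ref{as:rep}(a), which excludes density ratios that are unbounded in $m$, as in Gaussian location models. Theorems \ref{thm:upper} and \ref{thm:online} need only second moments. Finally, Algorithm \ref{alg:exclude} is mainly a device for proving attainability, and we have not studied either algorithm numerically.

\clearpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\begin{center}{\large\bf Supplementary Material}\end{center}

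\section{Summary}

Section \ref{supp:lemmas} collects the lemmas, and Section \ref{supp:proofs} proves the main results. Lemma \ref{lem:reconcile} uses Theorem \ref{thm:upper}, whose proof does not rely on any lemma.

For a dyadic cube $Q$, let $h_Q$ be its side and $\ell_Q=\sup_Q\ell\ge h_Q$. Put $v_n=C_1\log n/n$. Let $\mathcal{E}$ be the event that $\Pn(X\in R)\ge c_1h_R^d$ for every dyadic cube $R$ with $h_R^d\ge v_n$. For suitable constants $C_1$ and $c_1$, Chernoff's bound and a union bound over $O(n)$ cubes give $\Pr(\mathcal{E})\to1$. All constants are uniform in $s\in[s_0,S]$.

The lower bounds use outcomes $Y\in\{-1,1\}$. Let $P$ and $P'$ share the law of $(X,A,M)$ and have regressions $\mu,\mu'$ bounded by $1/2$. Bounding the Kullback--Leibler divergence by the chi-squared divergence, and applying Pinsker's inequality, gives
\begin{equation}\label{eq:kl}
\mathrm{KL}(P^n,P'^n)\le\tfrac43\,n\E(\mu-\mu')^2,\qquad \mathrm{TV}(P^n,P'^n)\le\{n\E(\mu-\mu')^2\}^{1/2}.
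\end{equation}
Adding $b\iota_j\alpha_j$ to the regression, for a function $b$ of $X$, adds $b$ to $g_j$. Moreover, $\E(b\iota_j\alpha_j)^2=\int b^2\iota_j\,dP_X$.

\section{Some useful lemmas}\label{supp:lemmas}

\begin{lemma}[\citealp{stewart}]\label{lem:stewart}
For every subspace $\Lambda\subseteq\mathbb{R}^J$ there is $C_\Lambda<\infty$ such that, for all $b\in\mathbb{R}^J$ and all positive $\lambda_1,\ldots,\lambda_J$, the minimizer $c$ of $\sum_j\lambda_j(c_j-b_j)^2$ over $\Lambda$ satisfies $\max_j|c_j|\le C_\Lambda\max_j|b_j|$.
\end{lemma}

\begin{lemma}\label{lem:cubes}
Let $b\in3\Hs_s$. There are disjoint dyadic cubes $Q$ such that $|b|\lesssim\sum_Qh_Q^s\mathbb{I}_Q$. Each $Q$ contains a dyadic cube $R$, with $h_R\asymp h_Q$, on which $\ell\ge\ell_Q/2$, $|b|\ge h_Q^s$, and $b$ has constant sign.
\end{lemma}

\begin{proof}
For a constant $K>3$, take the maximal dyadic cubes with $\sup_Q|b|>Kh_Q^s$. They cover $\{b\ne0\}$, and the unit cube is not among them. Maximality, applied to the parent of $Q$, gives $\sup_Q|b|\le2^SKh_Q^s$.

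Let $\mathsf p$ be a polynomial of degree at most $S$ within $3h_Q^s$ of $b$ on $Q$, so that $\sup_Q|\mathsf p|\ge(K-3)h_Q^s$. On the child $Q'$ of $Q$ farthest from the origin we have $\ell\ge\ell_Q/2$. Equivalence of norms on polynomials gives $\sup_{Q'}|\mathsf p|\gtrsim\sup_Q|\mathsf p|\gtrsim h_Q\sup_Q|\nabla\mathsf p|$. Hence $|\mathsf p|\ge c\sup_Q|\mathsf p|$ on a dyadic cube $R\subseteq Q'$ with $h_R\asymp h_Q$, where the constants depend only on $d$ and $S$. Choose $K$ with $c(K-3)\ge4$.
\end{proof}

\begin{lemma}\label{lem:modulus}
Let $0<v\le1$. If disjoint dyadic cubes satisfy $\sum_Qh_Q^{2s+d}\ell_Q^\beta\lesssim v$, then $\|\sum_Qh_Q^s\mathbb{I}_Q\|_p\lesssim v^{\kappa(s)}$. Conversely, there is $b\ge0$ in $\Hs_s$ with $\int b^2\ell^\beta\lesssim v$ and $\|b\|_p\gtrsim v^{\kappa(s)}$.
\end{lemma}

\begin{proof}
Put $h_1=v^{1/(2s+d+\beta)}$ and $h_2=v^{1/(2s+q+\beta)}$, so that $v^{\kappa(s)}=\max(h_1^{s+d/p},h_2^{s+q/p})$. Since $\ell_Q\ge h_Q$, every cube has $h_Q\lesssim h_1$. This settles $p=\infty$. If $p<\infty$ and $sp\ge2s+\beta$, then
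\[
\sum_Qh_Q^{sp+d}\lesssim h_1^{sp-2s-\beta}v=h_1^{sp+d}.
\]
Suppose that $sp<2s+\beta$. The cubes with $\ell_Q\le h_2$ have total volume at most $h_2^q$, so they contribute at most $h_2^{sp+q}$ to $\sum_Qh_Q^{sp+d}$. The other cubes satisfy $h_Q^{s(p-2)}\ell_Q^{-\beta}\le\ell_Q^{sp-2s-\beta}\le h_2^{sp-2s-\beta}$. They contribute at most a constant times $h_2^{sp-2s-\beta}v=h_2^{sp+q}$.

For the converse, use $h_1^s\varphi(x/h_1)$ or $h_2^s\varphi(x_1/h_2,\ldots,x_q/h_2)$. Here $\varphi$ is a small fixed nonnegative smooth bump supported in the open unit cube of the relevant dimension.
\end{proof}

The next lemma uses a multiresolution fit in the manner of \citet{davies}.

\begin{lemma}\label{lem:separate}
Let $Z$ be scalar with $\E(Z\mid X)=g+B$, $|Z|\lesssim\ell^{-\beta}$, and $\E(Z^2\mid X)\lesssim\ell^{-\beta}$. Suppose that $\int B^2\ell^\beta\lesssim n^{-\vartheta}$, where $0<\vartheta\le1$. Then a single learner attains the exponent $\min\{a_I(s),\vartheta\kappa(s)\}$ over $g\in\Hs_s$, for all $s\in[s_0,S]$.
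\end{lemma}

\begin{proof}
\textbf{Step 1:} Call a dyadic cube $R$ admissible if $\ell\ge\ell_R/2$ on $R$ and $h_R^d\ell_R^\beta\ge v_n$. Write $\mathrm{av}_R$ for the average over the observations in $R$, and put $\tau_R=C_2\{v_n/(h_R^d\ell_R^\beta)\}^{1/2}$. Call a function $b$ feasible if, for some $B'$ with $\Pn(B'^2\ell^\beta)\le n^{-\vartheta}\log n$,
\[
|\mathrm{av}_R(Z-b-B')|\le\tau_R\quad\text{for all admissible }R.
\]
On a grid of mesh $1/\log n$ starting at $s_0$, find the largest $s$ for which $\Hs_s$ contains a feasible function. Return such a function as $\widehat g$, or $0$ if there is none. Apply Markov's inequality to $\Pn(B^2\ell^\beta)$ and, on $\mathcal{E}$, Bernstein's inequality conditionally on the covariates. For large $C_2$, this shows that $g$ is feasible with probability tending to one.

\textbf{Step 2:} Rounding $s$ down to the grid changes the rate by a constant factor, so let $s$ be a grid point. On the events of Step 1, $\widehat g-g\in2\Hs_s$ and $|\mathrm{av}_R(\widehat g-g)|\le2\tau_R+|\mathrm{av}_R(B-B')|$ for admissible $R$. Apply Lemma \ref{lem:cubes} to $\widehat g-g$, and split the resulting cubes into two types.

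If $R$ is admissible and $h_Q^s>4\tau_R$, then $h_Q^s\le2|\mathrm{av}_R(B-B')|$. Jensen's inequality and $\mathcal{E}$ give $h_Q^{2s+d}\ell_Q^\beta\lesssim\Pn\{\mathbb{I}_R(B-B')^2\ell^\beta\}$. By Lemma \ref{lem:modulus}, these cubes contribute at most a constant times $(n^{-\vartheta}\log n)^{\kappa(s)}$ to $\|\widehat g-g\|_p$.

Every other cube satisfies $h_Q^{2s+d}\ell_Q^\beta\lesssim v_n$. With $h_\ast=v_n^{1/(2s+d+\beta)}$, it follows that
\[
h_Q^s\lesssim\left[v_n/\max\{\ell(x),h_\ast\}^\beta\right]^{s/(2s+d)}\quad\text{for }x\in Q.
\]
The set $\{\ell\le t\}$ has volume $t^q$. Summing over dyadic values of $t$ between $h_\ast$ and $1$ bounds the $L^p$ norm of the right side by a constant times $(v_n^{s/(2s+d)}+h_\ast^{s+q/p})\log n$.
\end{proof}

\begin{lemma}\label{lem:reconcile}
In the two-way decomposition, let known bounded weights satisfy $\sum_j1/\iota_j\asymp\ell^{-\beta}$, $\iota_j\E(Z_j^2\mid X)\lesssim1$, and $\int B_j^2\iota_j\lesssim n^{-\vartheta}$, where $0<\vartheta\le1$. Suppose that separate learners attain a profile with $\rho_j(s)\le s/(2s+d)$ and
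\begin{equation}\label{eq:triple}
\min_j\rho_j(s_j)\le\vartheta\kappa(\min_js_j)\quad\text{for all }s_T,s_D,s_I\in[s_0,S].
\end{equation}
Then a coherent learner attains $\rho$.
\end{lemma}

\begin{proof}
\textbf{Step 1:} Split the sample into halves, and write $n$ for the size of each. Compute the separate learners on the first half. For $k\le\lceil\log_2n\rceil$, let $\epsilon_{jk}=2^kn^{-1}\log^Cn$, and let $\G_{jk}$ be the union of those $\Hs_s$ with $n^{-\rho_j(s)}\le2^k/n$. This union is convex because the classes are nested. Omit empty unions, append the final trivial pair, and repeat entries so that the lists have a common length $L=O(\log n)$.

If $g_j\in\Hs_s$, then with probability tending to one $g_j\in\C_{jk}$ for a $k$ with $\epsilon_{jk}\le2n^{-\rho_j(s)}\log^Cn$. Apply Theorem \ref{thm:upper} on the second half with $\nu=\Pn$, $\gamma=1/\log n$, and $\eta^2=n^{-\vartheta}\log n$. Its failure probability tends to zero by Markov's inequality, and $\delta^2$ is at most $n^{-\vartheta}$ times a power of $\log n$. It remains to bound $\Omega_{\Pn}(\delta)$ by a power of $\log n$ on $\mathcal{E}$.

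\textbf{Step 2:} Take $k$ and $b$ as in the definition of the modulus, and put $\Delta=b_T-b_D-b_I$. Make $b$ coherent by changing only the component with the largest $\epsilon_{jk_j}$. This costs nothing if that radius is infinite. Otherwise, each $b_j$ lies in some $\Hs_{s_j}$ with $n^{-\rho_j(s_j)}\le\epsilon_{jk_j}$, and $\Delta\in3\Hs_s$ for $s=\min_js_j$.

By \eqref{eq:dist}, $\Pn(\Delta^2\ell^\beta)\lesssim\delta^2$. Apply Lemma \ref{lem:cubes} to $\Delta$. On $\mathcal{E}$, a cube with $h_R^d\ge v_n$ satisfies $h_Q^{2s+d}\ell_Q^\beta\lesssim\Pn(\mathbb{I}_R\Delta^2\ell^\beta)$, and the other cubes have $h_Q\lesssim v_n^{1/d}$. Lemma \ref{lem:modulus} gives
\[
\|\Delta\|_p\lesssim\delta^{2\kappa(s)}+v_n^{s/d}.
\]
By \eqref{eq:triple} and $\rho_j(s)<s/d$, this is at most $\max_j\epsilon_{jk_j}$ times a power of $\log n$.
\end{proof}

\section{Proofs of the main results}\label{supp:proofs}

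\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
Fix $k$ and $b_j\in\G_{jk_j}$ with $\dist_{P_X}(b)\le n^{-1/2}$. The nearest coherent function $c$ is the pointwise projection of $b(x)$ onto $\Lambda$ with weights $\iota_j(x)$. By Lemma \ref{lem:stewart}, it is bounded by $C_\Lambda C_0$. Let $\mu^0$ be a regression with effect vector $c$, as in Assumption \ref{as:rep}(b), and put
\[
\mu^j=\mu^0+(b_j-c_j)\iota_j\alpha_j,\qquad j\in[J].
\]
These functions are bounded in terms of $\Lambda$ and $C_0$. Choose a constant $0<\varepsilon\le1/(3J)$ with $|\varepsilon\mu^j|\le1/2$ for $0\le j\le J$, and let $P_j$ have regression $\varepsilon\mu^j$.

Under $P_j$, effect $j$ equals $\varepsilon b_j\in\G_{jk_j}$. Hence the event $E_j=\{\|\widetilde g_j-\varepsilon b_j\|_j\le t\epsilon_{jk_j}\}$ has $P_j^n$-probability at least $1-\gamma$. By \eqref{eq:kl}, $\mathrm{TV}(P_j^n,P_0^n)\le\varepsilon$, so
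\[
P_0^n\Big(\bigcap_jE_j\Big)\ge1-J(\gamma+\varepsilon)>0.
\]
For any sample in the intersection, $\widetilde g/\varepsilon$ is coherent and $\|\widetilde g_j/\varepsilon-b_j\|_j\le(t/\varepsilon)\epsilon_{jk_j}$ for all $j$. Therefore $\Omega(n^{-1/2})\le t/\varepsilon$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
\begin{proof}
\textbf{Step 1:} Consider any $k\in[L]^J$ for which neither item 1 nor item 2 of the algorithm applies. Project $\prod_j\C_{jk_j}$ onto the orthogonal complement of the coherent functions. The image is convex, and its elements have norm greater than $\delta$. Let $\psi$ be the element of least norm in its closure, scaled to unit length. Then $\langle\psi,b\rangle_\nu\ge\delta$ on $\prod_j\C_{jk_j}$, as item 3 requires. This $\psi$ depends only on $k$, the training sample, and $\nu$.

Orthogonality means that $(\iota_j(x)\psi_j(x))_{j\in[J]}\perp\Lambda$ for $\nu$-almost every $x$. Since $Z\in\Lambda$, we have $\sum_j\Pn(\psi_j\iota_jZ_j)=0$ almost surely. Thus $\sum_jG_j\ge\delta$, and the selected index has $G_j\ge\delta/J$.

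\textbf{Step 2:} Put $N_j=\Pn(\psi_j\iota_jZ_j)-\int\psi_j(g_j+B_j)\iota_j\,d\nu$. If $\nu=\Pn$, condition on the validation covariates. For either choice of $\nu$, $N_j$ has mean zero and variance at most $\sigma^2n^{-1}\int\psi_j^2\iota_j\,d\nu$. These variances sum to at most $\sigma^2/n$. By Chebyshev's inequality and a union bound over $k$, with probability at least $1-\gamma$,
\[
|N_j|<\sigma\{L^J/(\gamma n)\}^{1/2}\quad\text{for all $j$ and all $k$ considered in Step 1}.
\]
Suppose also that $\int B_j^2\iota_j\,d\nu\le\eta^2$ for all $j$. If $g_j\in\C_{jk_j}$, the Cauchy--Schwarz inequality gives $G_j\le\eta+|N_j|<\delta/J$. So the algorithm never moves past a true claim.

\textbf{Step 3:} The last claim in each list is true. Hence the algorithm stops in item 2, at indices satisfying $k_j\le k$ whenever $g_j\in\C_{jk}$. For any such pair $(j,k)$,
\[
\|\widetilde g_j-g_j\|_j\le\|\widetilde g_j-b_j\|_j+\|b_j-\widehat g_j\|_j+\|\widehat g_j-g_j\|_j\le\{\Omega_\nu(\delta)+2\}\epsilon_{jk_j}+\epsilon_{jk}.
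\]
The radii are nondecreasing, which completes the proof.
\end{proof}

\subsection{Proof of Corollary \ref{cor:price}}
\begin{proof}
\textbf{Step 1:} For (i), combine Theorem \ref{thm:lower} with Theorem \ref{thm:upper}, taking $Z=\alpha Y$, $\sigma=1$, $\eta=0$, and $\nu=P_X$. The inequality $\Omega(t\delta)\le t\,\Omega(\delta)$ absorbs the constants in the argument of $\Omega$.

\textbf{Step 2:} For (ii), let $e\in\G_{jk}$ satisfy $\int e^2\iota_j\,dP_X\le1/n$. For a small constant $\varepsilon$, the regressions $\pm\varepsilon e\iota_j\alpha_j$ give sample laws at total variation distance below $1/2$, by \eqref{eq:kl}. With positive probability the separate learner is then within $\epsilon_{jk}$ of both $\varepsilon e$ and $-\varepsilon e$. Hence $\|e\|\lesssim\epsilon_{jk}$.

\textbf{Step 3:} Take $k$ and $b$ as in the definition of $\Omega(n^{-1/2})$. Order the effects so that the classes $\G_{jk_j}$ increase. Call $j$ basic if, on $\Lambda$, the $j$th coordinate is not a linear combination of the earlier ones. Let $c$ be the unique coherent function that agrees with $b$ in the basic coordinates. For any other $j$, the difference $b_j-c_j$ is a linear form in $b_1,\ldots,b_j$ that vanishes on $\Lambda$, with coefficients bounded in terms of $\Lambda$. It therefore lies in a constant multiple of $\G_{jk_j}$. Since the weights are comparable, $\int(b_j-c_j)^2\iota_j\,dP_X\lesssim\dist_{P_X}(b)^2\le1/n$. Step 2 gives $\|b_j-c_j\|\lesssim\epsilon_{jk_j}$, so $\Omega(n^{-1/2})\lesssim1$.
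\end{proof}

\subsection{Proof of Theorem \ref{thm:overlap}}
\begin{proof}
Here $\iota_T\asymp1$ and $\iota_D\asymp\iota_I\asymp\ell^\beta$. Also $a_I\le\kappa$, because $q\le d$.

\textbf{Step 1:} For sufficiency in (i), apply Lemma \ref{lem:separate} to $Z_j=\alpha_jY$ with $\vartheta=1$, using $\beta=0$ for the CTE.

For necessity, place smooth bumps of height $ch^s$ on $N$ disjoint cubes of side $h$. Consider the regressions $b\iota_j\alpha_j$, where $b$ ranges over sums of subsets of the bumps. There are two choices. For any $j$, use $N\asymp h^{-d}$ cubes and $nh^{2s+d}\asymp1$. For $j\in\{D,I\}$, one may instead use $N\asymp h^{q-d}$ cubes in $\{\ell\le h\}$ and $nh^{2s+d+\beta}\asymp1$. In both cases, \eqref{eq:kl} bounds all divergences by a constant times $c^2N$. The Varshamov--Gilbert bound and Fano's inequality, or a two-point bound if $N$ is bounded \citep[Chapter 2]{tsybakov}, give an error of order $h^s(Nh^d)^{1/p}$ with probability bounded away from zero. This yields $\rho_j\le a_j$.

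\textbf{Step 2:} For necessity of \eqref{eq:frontier}, fix $s$. Give the three effects the classes $\Hs_s,\Hs_S,\Hs_S$, with the radii that the coherent learner attains on them. Theorem \ref{thm:lower} shows that $\Omega(n^{-1/2})\lesssim1$. Lemma \ref{lem:modulus} and \eqref{eq:dist} supply $b\in\Hs_s$ with $\dist_{P_X}(b,0,0)\le n^{-1/2}$ and $\|b\|_p\gtrsim n^{-\kappa(s)}$. Every coherent function differs from $(b,0,0)$ by at least $\|b\|_p/3$ in some component. So one of the three radii is at least a constant times $n^{-\kappa(s)}$, which gives \eqref{eq:frontier}.

For sufficiency we verify \eqref{eq:triple} with $\vartheta=1$. If the smallest smoothness index is $s_D$ or $s_I$, it follows from $\rho_j\le a_I\le\kappa$. If it is $s_T$, it follows from \eqref{eq:frontier} and monotonicity. Lemma \ref{lem:reconcile} now proves (ii).

\textbf{Step 3:} Cross-multiplying shows that $a_T(s)\le\kappa(s)$ if and only if
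\[
\beta\le\frac{2d}{p}+\frac{d^2}{ps}\qquad\text{and}\qquad\beta\le\frac{2d}{p}+(d-q)\Big(1-\frac2p\Big)+\frac{qd}{ps}.
\]
If $\beta\le2d/p$, both inequalities hold for all $s$, so the minimax profile satisfies \eqref{eq:frontier}. If $\beta>2d/p$, then $\kappa(s)<a_T(s)<1/2$ for some $s$. Since $a_I(S)\to1/2$ as $S\to\infty$, condition \eqref{eq:frontier} fails on $[s,S]$ for large $S$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:nuisance}}
\begin{proof}
\textbf{Step 1:} The pseudo-outcomes \eqref{eq:phi}, with $\widehat\pi=1/2$, are bounded. Taking conditional expectations gives $B_T=0$ and
\[
B_D=-B_I=\sum_m(\mu_1-\widehat\mu_1)(m,x)\{\widehat r(m,x)f(m|1,x)-f(m|0,x)\}.
\]
By the Cauchy--Schwarz inequality, $\int B_j^2\lesssim n^{-\vartheta}$. Take $\beta=0$ and $q=d$, so that $\kappa=\kappa_0$. If $\vartheta>1$, replacing it by $1$ does not change the stated profile, so assume $\vartheta\le1$. Lemma \ref{lem:separate}, applied with $\vartheta=1$ for the CTE, gives the separate learners.

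If $\vartheta=1$, condition \eqref{eq:triple} holds because $s/(2s+d)\le\kappa_0(s)$. If $p=2$, it holds because $\kappa_0\equiv1/2$ and $\rho_D\le\vartheta/2$. In both cases Lemma \ref{lem:reconcile}, with $\iota_j\equiv1$, gives a coherent learner.

\textbf{Step 2:} Let $p>2$ and $\vartheta<1$. Choose $s$ so large that $\vartheta\kappa_0(s)<s/(2s+d)$, and take any $S>s$. Since $\kappa_0$ is strictly increasing,
\begin{equation}\label{eq:gap}
\min\{\rho_T(s),\rho_D(S),\rho_I(S)\}>\vartheta\kappa_0(s).
\end{equation}
Lemma \ref{lem:modulus} gives $b\in\Hs_s$ with $0\le b\le c$, $\int b^2\le cn^{-\vartheta}$, and $\|b\|_p\gtrsim n^{-\vartheta\kappa_0(s)}$. Here $c$ is a sufficiently small constant.

Code $M$ and $Y$ as $\pm1$. Take the pilots $\widehat\mu_a=0$, with pilot mediator mean $0$ under treatment and $-1/2$ under control. Let $P$ have the pilot mediator law, $\mu_1=0$, and $\mu_0=-b$. Its effects are $(g_T,g_D,g_I)=(b,b,0)$.

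\textbf{Step 3:} We hide a change of pathway with random signs, as in \citet{robins}. Let $\xi(x)$ take independent uniform values in $\{-1,1\}$ on the cells of a fine grid. Put $z=-2\sqrt b\,(1-b)/(1-4b)$. Define $P_\xi$ by keeping the control mediator law and setting
\[
\E(M\mid A=1,X)=\xi\sqrt b,\qquad \mu_1=\xi z+\frac{b\,(m-\xi\sqrt b)}{1/2+\xi\sqrt b},\qquad\mu_0=\xi z-b .
\]
Then $\theta_{11}=\xi z$ and $\theta_{10}=\theta_{00}=\xi z-b$, so the effects are $(b,0,b)$. Under $P$ and $P_\xi$, all nuisance errors are $O(\sqrt b)$ pointwise. These laws therefore lie in the model when $c$ is small.

Given $X$, the law of $(M,Y)$ in the treated arm is affine in the three moments
\[
\E M=\xi\sqrt b,\qquad\E Y=\xi z,\qquad\E(MY)=z\sqrt b+\frac{b(1-b)}{1/2+\xi\sqrt b}.
\]
Each averages to zero over $\xi=\pm1$, which is its value under $P$. The law in the control arm also averages to its law under $P$. Hence the mixture of the laws $P_\xi^n$ agrees with $P^n$ whenever the $n$ covariates fall in distinct cells. For a fine enough grid, their total variation distance is at most $1/n$.

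\textbf{Step 4:} Suppose that a coherent learner attains $\rho$. Under $P$, the errors $\|\widetilde g_T-b\|_p$ and $\|\widetilde g_I\|_p$ obey the bounds with exponents $\rho_T(s)$ and $\rho_I(S)$. Under every $P_\xi$, the error $\|\widetilde g_D\|_p$ obeys the bound with exponent $\rho_D(S)$, and by Step 3 it does so under $P$ as well. All three bounds thus hold together with probability tending to one. Coherence gives $b=(b-\widetilde g_T)+\widetilde g_D+\widetilde g_I$, so \eqref{eq:gap} implies $\|b\|_p=o(n^{-\vartheta\kappa_0(s)})$. This contradicts the choice of $b$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:online}}
\begin{proof}
\textbf{Step 1:} The weights stay positive because $1+y+y^2\ge3/4$. At a given iteration, write $\lambda=\lambda^i$, $u=u^\lambda$, $\xi_j=w_ju_j(Z_j-g_j^\lambda)$, and $v_j=\zeta w_ju_j^2/8$. Then $y_j=\zeta\xi_j-v_j$. Since $Z-g^\lambda\in\Lambda$, the normal equations of the projection give $\sum_j\lambda_j\xi_j=0$. Moreover,
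\[
\E(y_j^2\mid X,\lambda)\le2\zeta^2(\sigma^2+U^2)w_ju_j^2=v_j .
\]
It follows that $\sum_j\lambda_j^i$ is a supermartingale. By Jensen's inequality, $\E\log\lambda_j^{n+1}\le\log J$.

\textbf{Step 2:} We have $\log(1+y+y^2)\ge y-y^2$ for all real $y$. For $y\ge-1/2$ this follows from $\log(1+y)\ge y-y^2$. For $y<-1/2$ the right side is below $-3/4<\log(3/4)$. Summing over iterations gives $\sum_i\E(\zeta\xi_j-2v_j)\le\log J$, that is,
\begin{equation}\label{eq:regret}
\sum_{i=1}^n\E\big(2\xi_j-w_ju_j^2/2\big)\le2\zeta^{-1}\log J .
\end{equation}

\textbf{Step 3:} Since $\widehat g_j=g_j^\lambda+u_j$ and $\E(Z_j\mid X)=g_j+B_j$,
\begin{align*}
w_j(g_j^\lambda-g_j)^2-w_j(\widehat g_j-g_j)^2&=2\E(\xi_j\mid X,\lambda)-2w_ju_jB_j-w_ju_j^2\\
&\le2\E(\xi_j\mid X,\lambda)-w_ju_j^2/2+2w_jB_j^2 .
\end{align*}
The covariate $X_i$ is independent of $\lambda^i$. Take expectations, average over $i$, and apply \eqref{eq:regret}. Convexity of the squared norm gives the stated bound for $\widetilde g$, which is coherent because it is an average of coherent functions.
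\end{proof}

\end{document}
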